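\documentclass[12pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Diag}{\operatorname{Diag}}

\title{\bfseries\sffamily A Short Proof of Augmented Sparsity\\
for a Class of Nonsymmetric Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Goulart showed that the barrier Hessians of the dual generalized power, power mean and relative entropy cones have sparse quasidefinite expansions. We obtain each of their decompositions, with its explicit parameters, from one second derivative along a line. The resulting identity displays both the decomposition and its positivity, so no coefficient matching or Schur complement estimate is needed. We also show that two auxiliary variables suffice in place of three, which covers a degenerate case where the original decomposition fails. An appendix gives a short, self-contained proof that the barriers are self-concordant.
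\end{abstract}

\section{Literature Review}

Interior point methods (IPMs) solve convex conic problems by taking Newton steps on a logarithmically homogeneous self-concordant barrier (LHSCB)~\cite{NN94}. They apply to nonsymmetric cones as well as symmetric ones~\cite{Nes12,SY15}. In either case a large cone can place a dense block in an otherwise sparse Newton system. The solver ECOS~\cite{DCB13} removes this block for second-order cones by adding two auxiliary variables. Its enlarged system is quasidefinite, and so has an LDL factorization in every pivot order~\cite{Van95}.

Chen and Goulart~\cite{CG23} carried this technique over to generalized power cones, power mean cones and relative entropy cones. Their main result, Theorems~2--4 of~\cite{CG23}, is that the Hessians of the dual barriers are \emph{augmented-sparse}. For the two power cones, their proof lists the entries of the Hessian and checks that three proposed vectors reproduce the coefficients. It then reduces positive definiteness to Schur complements, which are estimated separately. We know of no other proof. Their expansion with three auxiliary variables remains in use in recent solvers~\cite{ZZCS26}.

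Self-concordance of the barriers is a separate statement, Theorem~1 of~\cite{CG23}. For the power cones it is deduced from the results of Roy and Xiao~\cite{RX22}, who settled a conjecture of Chares~\cite{Cha09} by a direct estimate of third derivatives.

We make three contributions. (1) We prove Theorems~2--4 of~\cite{CG23}, with the same parameters, from the classical fact that the second derivative of a geometric mean is a negative multiple of a variance. The generalized power cone then requires one completion of a square, and the other two cones require none. (2) We observe that the definiteness condition in augmented sparsity can always be met, and deduce that two auxiliary variables are enough. (3) We prove Theorem~1 of~\cite{CG23} without using~\cite{RX22}, by writing its one difficult term as an average of quadratic-over-linear functions. The proof of (1) is independent of (2) and (3).

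Sections~\ref{sec:problem} and~\ref{sec:aug} describe the linear system and its expansion. The main proof is in Section~\ref{sec:main}, Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app} treats self-concordance. Our theorem numbers agree with the May 2023 arXiv version of~\cite{CG23}, to which all our comments refer.

\paragraph*{Notation}
We write $[d]=\{1,\dots,d\}$, $\|\cdot\|$ for the Euclidean norm, and $X\succ0$ when $X$ is positive definite. Primes denote derivatives along a line $t\mapsto z+t\xi$ at $t=0$. Thus $z'=\xi$, $z''=0$ and $f''=\xi^\top\nabla^2f(z)\,\xi$.

\section{Problem Description}\label{sec:problem}

Consider minimizing $c^\top x$ subject to $Gx=h$ and $b-Ax\in\K$, where $\K$ is a convex cone with dual $\K^*$. A convex $C^3$ function $f$ on $\operatorname{int}\K^*$ is a \emph{$\nu$-LHSCB} if it tends to $+\infty$ at the boundary and
\[
|f'''|\le2(f'')^{3/2},\qquad f(\lambda z)=f(z)-\nu\ln\lambda
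\]
at every interior point, for every direction and every $\lambda>0$. At an iterate $z$, a dual-scaling IPM solves systems with the matrix
\begin{equation}\label{eq:K}
K=\begin{bmatrix}\epsilon I&G^\top&A^\top\\ G&-\epsilon I&0\\ A&0&-H_s\end{bmatrix},
\qquad H_s=\mu H^*(z).
\end{equation}
Here $H^*(z)=\nabla^2f(z)$, $\mu>0$, and $\epsilon>0$ is a static regularization. A symmetric matrix is \emph{quasidefinite} if its indices split into two sets whose principal submatrices are positive definite and negative definite, respectively. The aim is to remove the dense block $H_s$ while keeping this property.

\section{Augmented Sparsity}\label{sec:aug}

The following definition and lemma are from~\cite{CG23}.

\begin{definition}\label{def:aug}
A matrix $H$ is \emph{augmented-sparse} if
\[
H=D+UU^\top-VV^\top,\qquad D-VV^\top\succ0,
\]
where $D$ is sparse and symmetric, and $U$ and $V$ have small numbers $n_1$ and $n_2$ of columns.
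\end{definition}

Multiplication by $\mu>0$ preserves this property, so it is enough to study $H^*(z)$.

\begin{lemma}\label{lem:qd}
If $H_s$ is augmented-sparse, then $K$ is obtained by eliminating the last two blocks of the quasidefinite matrix
\[
\begin{bmatrix}
\epsilon I&G^\top&A^\top&0&0\\
G&-\epsilon I&0&0&0\\
A&0&-D&-V&-U\\
0&0&-V^\top&-I&0\\
0&0&-U^\top&0&I
\end{bmatrix}.
\]
\end{lemma}
\begin{proof}
Elimination replaces $-D$ by $-D+VV^\top-UU^\top=-H_s$. Blocks $1,5$ form a positive definite matrix. Blocks $2,3,4$ form a negative definite one because $D-VV^\top\succ0$.
\end{proof}

The inequality in Definition~\ref{def:aug} can always be arranged when $H$ and $D$ are positive definite. This is a consequence of the textbook simultaneous diagonalization of two quadratic forms, and we use it only in Section~\ref{sec:two}.

\begin{lemma}\label{lem:auto}
Suppose $D\succ0$ and $H=D+U_0U_0^\top-V_0V_0^\top\succ0$. Then $H=D+UU^\top-VV^\top$ with $D-VV^\top\succ0$, for some $U,V$ of the same sizes as $U_0,V_0$.
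\end{lemma}
\begin{proof}
After congruence by $D^{-1/2}$ we may take $D=I$. The form $H-I$ is nonpositive on $\ker U_0^\top$ and nonnegative on $\ker V_0^\top$. Its positive and negative parts therefore have ranks at most those of $U_0$ and $V_0$. Write these parts as $UU^\top$ and $VV^\top$. The eigenvalues of $I-VV^\top$ are then $\min\{1,\lambda_j(H)\}>0$.
\end{proof}

\section{Sparse Decomposition of the Hessians}\label{sec:main}

\subsection{The cones and their barriers}

Fix positive weights $\alpha_i$ with sum one. There are $d_1$ of them for the generalized power cone and $d$ for the power mean cone. Put
\[
g(u)=\prod_i\Big(\frac{u_i}{\alpha_i}\Big)^{\alpha_i},\qquad
B(u)=-\sum_i(1-\alpha_i)\ln\frac{u_i}{\alpha_i}.
\]
For the relative entropy cone $u$ is a scalar, and we put $\gamma_i=w_i-u\ln(u/v_i)+u$. Only the dual cones enter~\eqref{eq:K}. Their interiors are
\begin{align*}
\operatorname{int}\K^*_{\rm gpow}&=\{(u,w)\in\R^{d_1}_{++}\times\R^{d_2}:\ \|w\|<g(u)\},\\
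\operatorname{int}\K^*_{\rm powm}&=\{(u,w)\in\R^{d}_{++}\times\R:\ -g(u)<w<0\},\\
\operatorname{int}\K^*_{\rm rel}&=\{(u,v,w)\in\R_{++}\times\R^d_{++}\times\R^d:\ \gamma_i>0\ \text{for all } i\in[d]\}.
\end{align*}

\begin{theorem}\label{thm:barrier}
The functions
\begin{align}
f^*_{\rm gpow}&=-\ln(g^2-\|w\|^2)+B,\label{eq:fgpow}\\
f^*_{\rm powm}&=-\ln(g+w)-\ln(-w)+B,\label{eq:fpowm}\\
f^*_{\rm rel}&=-\sum_{i\in[d]}(\ln\gamma_i+\ln u+\ln v_i)\label{eq:frel}
\end{align}
are LHSCBs for these cones, with parameters $d_1+1$, $d+1$ and $3d$, respectively.
\end{theorem}

The proof is in Appendix~\ref{app}. The logarithm on $\gamma_i$ is omitted in the statement in~\cite{CG23}, but the derivatives computed there are those of~\eqref{eq:frel}.

\subsection{Exploiting sparsity}

Throughout, $z$ is an interior point and $f$ is the barrier under discussion. For the two power cones, take a direction $\xi=(u',w')$ and set
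\[
\delta_i=\frac{u_i'}{u_i},\qquad
m=\sum_i\alpha_i\delta_i,\qquad
S=\sum_i\alpha_i(\delta_i-m)^2,\qquad
R=\sum_i(1-\alpha_i)\delta_i^2 .
\]
Thus $m$ and $S$ are the weighted mean and variance of $\delta$, and $\sum_i\alpha_i\delta_i^2=S+m^2$. Since $(\ln g)'=m$ and $\delta_i'=-\delta_i^2$, we have
\begin{equation}\label{eq:g}
g'=gm,\qquad g''=-gS,\qquad B''=R .
\end{equation}
If there are at least two weights, then $R>0$ whenever $u'\ne0$.

\subsubsection{Generalized power cone}

\begin{theorem}\label{thm:gpow}
Let $\varphi=g^2$, $\zeta=\varphi-\|w\|^2$, $\sigma=\varphi+\|w\|^2$ and $\tau_i=2\alpha_i/u_i$. The Hessian of~\eqref{eq:fgpow} is
$H^*(z)=D+pp^\top-qq^\top-rr^\top$, where
\begin{gather*}
D=\begin{bmatrix}\Diag\Big(\dfrac{\tau_i\varphi}{\zeta u_i}+\dfrac{1-\alpha_i}{u_i^2}\Big)&0\\ 0&\dfrac2\zeta I_{d_2}\end{bmatrix},\\[1ex]
p=\frac1\zeta\begin{bmatrix}\sqrt{\varphi\sigma/2}\;\tau\\ -2\sqrt{2\varphi/\sigma}\;w\end{bmatrix},\qquad
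q=\frac1\zeta\begin{bmatrix}\sqrt{\zeta\varphi/2}\;\tau\\0\end{bmatrix},\qquad
r=\frac1\zeta\begin{bmatrix}0\\2\sqrt{\zeta/\sigma}\;w\end{bmatrix}.
\end{gather*}
If $d_1\ge2$, then $D-qq^\top-rr^\top\succ0$, so $H^*(z)$ is augmented-sparse with $n_1=1$, $n_2=2$.
\end{theorem}
\begin{proof}
Let $k=w^\top w'$. By~\eqref{eq:g}, $\zeta'=2(\varphi m-k)$ and $\zeta''=2(\varphi m^2-\varphi S-\|w'\|^2)$. Substitute these in $f''=(\zeta'/\zeta)^2-\zeta''/\zeta+R$ and complete the square in $m$, using $2\varphi-\zeta=\sigma$:
\begin{equation}\label{eq:gpow}
f''=\underbrace{\frac{2\varphi\sigma}{\zeta^2}\Big(m-\frac{2k}{\sigma}\Big)^2}_{(p^\top\xi)^2}
+\underbrace{\Big[\frac{2\varphi}{\zeta}S+R\Big]+\frac2\zeta\Big[\|w'\|^2-\frac{2k^2}{\sigma}\Big]}_{\xi^\top(D-qq^\top-rr^\top)\xi}.
\end{equation}
The labels are read off from $\tau^\top u'=2m$ and $S=\sum_i\alpha_i\delta_i^2-m^2$: the term in $m^2$ gives $q$, the term in $k^2$ gives $r$, and the diagonal terms give $D$. The first bracket is at least $R$, so it is positive if $u'\ne0$ and $d_1\ge2$. The second is positive if $w'\ne0$, because $k^2\le\|w\|^2\|w'\|^2$ and $2\|w\|^2<\sigma$.
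\end{proof}

\subsubsection{Power mean cone}

\begin{theorem}\label{thm:powm}
Let $\varphi=g$, $\zeta=\varphi+w$ and $\tau_i=\alpha_i/(u_i\zeta)$. The Hessian of~\eqref{eq:fpowm} is
$H^*(z)=D+pp^\top-qq^\top-rr^\top$, where
\begin{gather*}
D=\begin{bmatrix}\Diag\Big(\dfrac{\tau_i\varphi}{u_i}+\dfrac{1-\alpha_i}{u_i^2}\Big)&0\\0&1+\dfrac1{w^2}\end{bmatrix},\\[1ex]
p=\begin{bmatrix}\varphi\tau\\1/\zeta\end{bmatrix},\qquad
q=\begin{bmatrix}\sqrt{\zeta\varphi}\;\tau\\0\end{bmatrix},\qquad
r=\begin{bmatrix}0\\1\end{bmatrix}.
\end{gather*}
If $d\ge2$, then $D-qq^\top-rr^\top\succ0$, so $H^*(z)$ is augmented-sparse with $n_1=1$, $n_2=2$.
\end{theorem}
\begin{proof}
By~\eqref{eq:g}, $\zeta'=\varphi m+w'$ and $\zeta''=-\varphi S$. Since $\tau^\top u'=m/\zeta$,
\begin{equation}\label{eq:powm}
f''=\underbrace{\Big(\frac{\varphi m+w'}{\zeta}\Big)^2}_{(p^\top\xi)^2}
+\underbrace{\Big[\frac\varphi\zeta S+R\Big]+\Big(\frac{w'}{w}\Big)^2}_{\xi^\top(D-qq^\top-rr^\top)\xi}.
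\end{equation}
The second group is at least $R+(w'/w)^2$, which is positive if $\xi\ne0$ and $d\ge2$.
\end{proof}

\subsubsection{Relative entropy cone}

\begin{theorem}\label{thm:rel}
The Hessian of~\eqref{eq:frel} is positive definite. Outside the row and column of $u$ it consists of the diagonal blocks
\[
D_{v,v}=\Diag\Big(\frac{u(\gamma_i+u)}{\gamma_i^2v_i^2}+\frac1{v_i^2}\Big),\quad
D_{w,w}=\Diag\Big(\frac1{\gamma_i^2}\Big),\quad
D_{v,w}=D_{w,v}=\Diag\Big(\frac{u}{\gamma_i^2v_i}\Big).
\]
It thus has at most $8d+1$ nonzero entries, and is augmented-sparse with $n_1=n_2=0$.
\end{theorem}
\begin{proof}
Here let $\delta_0=u'/u$ and $\delta_i=v_i'/v_i$. Then $\gamma_i'=w_i'-u'\ln(u/v_i)+u\delta_i$ and $\gamma_i''=-u(\delta_0-\delta_i)^2$, so
\[
f''=\sum_{i\in[d]}\Big[\Big(\frac{\gamma_i'}{\gamma_i}\Big)^2+\frac u{\gamma_i}(\delta_0-\delta_i)^2+\delta_0^2+\delta_i^2\Big].
\]
If this vanishes, then $u'=0$ and $v'=0$, and then $w_i'=\gamma_i'=0$. The $i$th summand involves only $u',v_i',w_i'$, and setting $u'=0$ displays the stated blocks.
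\end{proof}

\subsection{Two auxiliary variables suffice}\label{sec:two}

The conditions $d_1\ge2$ and $d\ge2$ are not stated in~\cite{CG23}, but they are necessary. With a single weight we have $S=R=0$, so~\eqref{eq:gpow} and~\eqref{eq:powm} show that $D-qq^\top-rr^\top$ is singular. Lemma~\ref{lem:auto} covers this case and also saves a variable in every dimension.

\begin{corollary}
For all $d_1\ge1$ and $d\ge1$, the Hessians of~\eqref{eq:fgpow} and~\eqref{eq:fpowm} are augmented-sparse with a diagonal sparse part and $n_1=n_2=1$.
\end{corollary}
\begin{proof}
If~\eqref{eq:gpow} or~\eqref{eq:powm} vanishes, then $w'=0$ by its last term, $m=0$ by its first, and $S=0$ by the middle one. Hence $\xi=0$, and so $H^*(z)\succ0$. For the generalized power cone, the formula for $\zeta''$ gives
\[
f''=\xi^\top D\xi+(\zeta'/\zeta)^2-(4\varphi/\zeta)\,m^2,
\]
where $\zeta'$ and $m$ are linear in $\xi$. For the power mean cone, $D-rr^\top$ is itself a positive diagonal matrix. Lemma~\ref{lem:auto} therefore applies in both cases, with one column in each of $U_0$ and $V_0$.
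\end{proof}

\section{Conclusion}\label{sec:conclusion}

Each of the three decompositions of Chen and Goulart follows from one identity for $f''$ whose terms are visibly nonnegative. With Lemma~\ref{lem:qd}, this gives the sparse quasidefinite Newton system. Two auxiliary variables per power cone are enough, as for the second-order cone. We have not tested the numerical behaviour of this smaller expansion.

\appendix
\section{Proof of Theorem~\ref{thm:barrier}}\label{app}

We use the compatibility method of Nesterov and Nemirovskii. Lemma~\ref{lem:NN} is a special case of~\cite[Proposition~5.1.7]{NN94}, included with its standard proof. The reduction to $g-\|w\|^2/g$ follows~\cite{Nes12,RX22}, and the calculations for $g$ and $\gamma_i$ are of a familiar kind (see, e.g.,~\cite{CKV21}). The simplification lies in treating $\|w\|^2/g$ by the classical Feynman--Dirichlet integral~\cite{Car77}. Integral representations are used in the same way for quantum relative entropies in~\cite{FS23}.

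Let $\omega(u,w)$ be a $C^3$ function of $u\in\R^n_{++}$ and an unrestricted vector $w$, and let $\delta_i=u_i'/u_i$. Call $\omega$ \emph{compatible} if, at every point and in every direction,
\[
\omega''\le0\qquad\text{and}\qquad|\omega'''|\le-3\|\delta\|\,\omega''.
\]
Linear functions are compatible, and so are nonnegative combinations of compatible functions.

\begin{lemma}\label{lem:NN}
If $\omega$ is compatible and positively homogeneous of degree one, then $f=-\ln\omega-\sum_i\ln u_i$ is an $(n+1)$-LHSCB on the open convex cone $\{\omega>0\}$.
\end{lemma}
\begin{proof}
Logarithmic homogeneity is clear. A concave function lies below a tangent plane, so each term of $f$ is bounded below on bounded sets. At a boundary point, $\omega$ or some $u_i$ tends to zero, and hence $f\to+\infty$.

Put $a=|\omega'|/\omega$, $b=\sqrt{-\omega''/\omega}$, $c=\|\delta\|$ and $s=a+c$. Then $f''=a^2+b^2+c^2=:N^2$ with $N\ge0$, and
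\begin{align*}
|f'''|&=\Big|-\frac{\omega'''}{\omega}+\frac{3\omega'\omega''}{\omega^2}-\frac{2(\omega')^3}{\omega^3}-2\sum_i\delta_i^3\Big|
\le3b^2c+3ab^2+2a^3+2c^3\\
&=s(3N^2-s^2)=2N^3-(N-s)^2(2N+s)\le2N^3.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:comp}
The functions $-\|w\|^2/g$ and $g$ are compatible. So is $\gamma_i$, with positive variables $(u,v_i)$.
\end{lemma}
\begin{proof}
Let $\theta$ lie in the unit simplex $\Delta\subset\R^n$, and put $\ell=\theta^\top u$ and $\psi=\|w\|^2/\ell$. Then $\psi''=(2/\ell)\,\|w'-w\ell'/\ell\|^2\ge0$. Since $\ell\psi$ is quadratic, $\ell\psi'''+3\ell'\psi''=0$. Moreover $\ell'/\ell$ is a convex combination of the $\delta_i$, so $|\ell'/\ell|\le\|\delta\|$. Hence $-\psi$ is compatible.

Now substitute $y=\rho\theta$ in a product of gamma integrals. The powers of $\rho$ cancel because $\sum_i\alpha_i=1$, which gives
\[
\prod_i\frac{\Gamma(\alpha_i)}{u_i^{\alpha_i}}
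=\int_{\R^n_+}e^{-y^\top u}\prod_iy_i^{\alpha_i-1}\,dy
=\int_\Delta\frac{\prod_i\theta_i^{\alpha_i-1}}{\theta^\top u}\,d\theta_1\cdots d\theta_{n-1}.
\]
Thus $\|w\|^2/g$ is an integral of the functions $\psi$ against a finite positive measure on $\Delta$ (a point mass if $n=1$). We may differentiate under the integral since $\theta^\top u\ge\min_iu_i>0$. So $-\|w\|^2/g$ is compatible.

Next, $\sum_i\alpha_i(\delta_i-m)=0$ and $\delta_i'=-\delta_i^2$ give $S'=-2\sum_i\alpha_i(\delta_i-m)(\delta_i^2-m^2)$. Differentiating $g''=-gS$ and $\gamma_i''=-u(\delta_0-\delta_i)^2$, the latter in the notation of the proof of Theorem~\ref{thm:rel}, we obtain
\[
g'''=g\sum_i\alpha_i(\delta_i-m)^2(2\delta_i+m),\qquad
\gamma_i'''=u(\delta_0-\delta_i)^2(\delta_0+2\delta_i).
\]
In both formulas the last factor is at most $3\|\delta\|$ in absolute value, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
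Since $B-\ln g=-\sum_i\ln(u_i/\alpha_i)$, the barriers~\eqref{eq:fgpow} and~\eqref{eq:fpowm} equal $-\ln\omega-\sum_i\ln u_i$ up to a constant, with
\[
\omega=g-\frac{\|w\|^2}{g}\qquad\text{and}\qquad\omega=-w-\frac{w^2}{g},
\]
respectively. In each case $\omega$ is homogeneous of degree one, is compatible by Lemma~\ref{lem:comp}, and is positive exactly on the interior of the cone. Lemma~\ref{lem:NN} gives the parameters $d_1+1$ and $d+1$.

By the same lemmas, each $f_i=-\ln\gamma_i-\ln u-\ln v_i$ is a $3$-LHSCB in $(u,v_i,w_i)$. Their sum~\eqref{eq:frel} is self-concordant because $\sum_i(f_i'')^{3/2}\le(\sum_if_i'')^{3/2}$, and its parameter is $3d$. At a boundary point, all the $f_i$ are bounded below and at least one tends to $+\infty$.
\end{proof}

\end{document}
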